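# Learning Sparse Set Functions without Choosing a Fourier Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Fourier transforms learn a set function from few evaluations. In the non-orthogonal bases, they need to be told the basis, and they need the coefficients not to cancel. We study a dictionary that contains the two standard non-orthogonal bases and all their mixtures: the conjunctions of present and absent items or, more generally, the axis-parallel boxes. We prove that every linear combination of $k$ boxes, over any field, can be learnt in polynomial time from value and equivalence queries, *with every hypothesis itself a combination of $k^{O(1)}$ boxes*. Hence these functions are learnable by sparse hypotheses under every distribution, with no condition on the support or the coefficients. The class includes preference functions, hypergraph cuts, XORs of terms, and tree ensembles with real thresholds. Earlier polynomial-time learners for it return weighted automata. Our main tool is an algorithm that takes an arbitrary automaton and either writes it with few boxes or finds a few points that distinguish it from a sparse target.

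## 1 Introduction

Preferences of customers, valuations of bidders, and utilities of sensor placements are all set functions on a ground set $N$ of $n$ items. Such a function has $2^n$ values, so learning it requires structure. Sparsity is attractive because the result is a short list of interactions with their weights.

Wendler et al. (2021) gave a sparse Fourier transform, SSFT, for the non-orthogonal bases of Püschel and Wendler (2020). It recovers $k$ coefficients from $O(nk)$ evaluations. Their work exposes two obstacles. First, a function can be sparse in one basis and dense in the others, so the basis must be guessed. Second, SSFT and its filtered variant SSFT+ fail on certain *pathological* functions whose coefficients cancel. Evaluations alone cannot overcome the second obstacle: even in a known basis, the worst case needs $\sum_{i\le\log_2k}\binom ni$ of them (Roth and Benedek 1991; Nakamura and Abe 1993).

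We therefore also give the learner counterexamples, or samples from the distribution on which it will be tested. In this setting a sparse hypothesis can be found if the function is sparse in one known monomial basis (Schapire and Sellie 1996). If the terms mix present and absent items, the known polynomial-time method returns a weighted automaton (Beimel et al. 2000). An automaton that is accurate on the test distribution need not be sparse, so it cannot simply be converted afterwards. We show how to keep every hypothesis sparse.

**Contributions.**

1. We learn every sum of $k$ weighted boxes in expected polynomial time, using $O(nk)$ equivalence queries. Each hypothesis has $k^{O(1)}$ boxes, independently of $n$ (Theorem 1).
2. We give an efficient dichotomy: an arbitrary function either has a representation with $k^{O(1)}$ boxes, or can be distinguished from any given $k$-sparse function on $k^{O(1)}$ randomly chosen points (Theorem 2).
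3. We deduce distribution-free learning by sparse hypotheses. This extends to boxes in $\mathbb R^n$, and to set functions with an additional sparse Walsh–Hadamard part (Corollaries 2–4).

The results concern polynomial-time learnability with an exact oracle. The exponent in $k^{O(1)}$ is in the thousands, and we make no practical claim. All proofs are in the appendix.

## 2 Boxes and Corners of Set Functions

**Set functions.** Let $N=\{1,\dots,n\}$, let $X=\{0,\dots,m-1\}$ with $m\ge2$, and let $\mathbb F$ be any field. We consider functions $s:X^N\to\mathbb F$. Set functions are the case $m=2$. Running times count field operations at unit cost.

**Boxes.** Let $V=\{0,\dots,m\}$. An *edge* is a pair $e=\{u,v\}\subseteq V$ with $u<v$. It stands for the interval $I_e=\{u,\dots,v-1\}$. A *box* is a tuple of edges $a=(a_i)_{i\in N}$, and $\phi_a$ is the indicator of $\prod_iI_{a_i}$. The *distance* between boxes $a,b$ is the number of $i$ with $a_i\ne b_i$.

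**Definition 1.** A function is *$k$-sparse* if it is a linear combination of at most $k$ functions $\phi_a$.

For $m=2$, the three edges give the factors $1-x_i$, $x_i$ and $1$. In the numbering of Wendler et al., the Fourier basis of model 3 uses only $x_i$ and $1$, up to sign. The basis of model 4 uses only $1-x_i$ and $1$. So $k$-Fourier-sparse functions in either model, including their preference functions, are $k$-sparse. So is a tree ensemble with $k$ leaves.

**Example 1.** The real cut function of a single hyperedge, $1-\prod_ix_i-\prod_i(1-x_i)$, is 3-sparse. For $n\ge2$ it has at least $2^n-2$ Fourier coefficients in each of models 3 and 4, and $2^{n-1}$ in model 5, the Walsh–Hadamard basis.

**Corners.** For $f:X\to\mathbb F$ and $u\in V$, put
$$\partial_uf=f(u)-f(u-1),\qquad\text{where } f(-1)=f(m)=0 .$$
For a function $f$ of several coordinates and a *word* $\gamma\in V^D$ on some of them, let $f[\gamma]$ be the result of applying $\partial_{\gamma_i}$ in each coordinate $i\in D$. It is a function of the remaining coordinates. A word on all coordinates with $f[\gamma]\ne0$ is a *corner* of $f$.

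For $m=2$, the words in $\{0,1\}^N$ give the spectrum of model 3, and those in $\{1,2\}^N$ give the spectrum of model 4, up to signs. We use three properties.

- **(C1)** If $\gamma_i\notin a_i$ for some $i\in D$, then $\phi_a[\gamma]=0$.
- **(C2)** Every non-zero function has a corner. For each corner and each $i$, there is another corner that differs from it exactly at $i$.
- **(C3)** For every $u\in V^N$,
$$f=\sum_{\gamma:\ \gamma_i\ne u_i\ \forall i}\Big(\prod_i\operatorname{sgn}(u_i-\gamma_i)\Big)\,f[\gamma]\;\phi_{(\{\gamma_i,u_i\})_i}.$$

**Automata.** An *automaton of width $w$* is a representation $h(x)=M_1(x_1)\cdots M_n(x_n)$ by matrices with at most $w$ rows and columns. One can test in polynomial time whether it is zero and, if not, find a non-zero value and a corner.

We use the following theorem of Beimel et al. (2000). A function $X^*\to\mathbb F$ of Hankel rank $r$ is exactly learnable from value queries and $O(r)$ equivalence queries. The hypotheses are weighted automata with $O(r)$ states, and the time is polynomial in $r$, $|X|$ and the length of the counterexamples. A $k$-sparse function, extended by zero to strings of other lengths, has $r\le(n+1)k$. We call this algorithm the *automaton learner*.

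Small width does not imply sparsity. The real function $\prod_i(1+x_i)$ on $\{0,1\}^N$ has width 1 and $3^n$ corners. A box has $2^n$ corners, so at least $(3/2)^n$ boxes are needed.

## 3 Learning Box-Sparse Set Functions

A *value query* returns $s(x)$. An *equivalence query* submits a hypothesis. It returns a point where the hypothesis differs from $s$, or reports that there is none.

**Problem 1.** Given $k\ge1$ and both kinds of queries to a $k$-sparse $s$, learn $s$ exactly while submitting only short lists of weighted boxes.

**Theorem 1.** There is an absolute constant $c$ and a randomized, always correct algorithm for Problem 1 with the following bounds. It asks $O(nk)$ equivalence queries, each with at most $(k+1)^c$ boxes. Its expected number of value queries and operations is polynomial in $n$, $m$ and $k$.

The algorithm places a procedure CERTIFY between the automaton learner and the equivalence oracle.

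**Theorem 2.** Given $k$ and any automaton $h$ of width $w$, CERTIFY runs in time polynomial in $n,m,k,w$ and makes no queries. It returns either

- an exact representation of $h$ with at most $(k+1)^c$ boxes, or
- a set $Y$ of at most $(k+1)^c$ points.

For every fixed $k$-sparse $s$, the probability that it returns a set on which $s$ and $h$ agree is at most $1/2$.

In the first case we can submit $h$. In the second we look for a counterexample in $Y$ with value queries.

Call a set of points a *witness against $h$* if no $k$-sparse function agrees with $h$ on it. Throughout, let
$$\ell=\big\lceil4\ln\!\big(256(k+1)^5\big)\big\rceil,\qquad R=4\ell,\qquad d=10R,\qquad K=k\cdot36^d .$$
Then $d=O(\log(k+1))$ and $K=(k+1)^{O(1)}$.

### 3.1 Expansion around a Known Box

For a partition $N=A\cup B$, view $h$ as a matrix with rows $x\in X^A$ and columns $y\in X^B$. Let $W_A$ be the span of the functions $h(\cdot,y)$, and $W_B$ the span of the functions $h(x,\cdot)$. Let $r$ be their common dimension.

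**Lemma 1.** If $r>k$, one can find in polynomial time a witness against $h$ with $(k+1)^2$ points. If $r\le k$, one can find points $y_1,\dots,y_r$ and automata $f_1,\dots,f_r$ with
$$h(x,y)=\sum_{t=1}^rh(x,y_t)f_t(y),\tag{1}$$
where the $h(\cdot,y_t)$ are a basis of $W_A$ and the $f_t$ are a basis of $W_B$.

The next lemma handles functions whose corners all lie close to one box.

**Lemma 2.** Given a non-zero automaton $g$ and a box $a$ on the same coordinates, one can find in polynomial time one of the following:

1. a representation of $g$ with at most $K$ boxes;
2. a witness against $g$ with at most $(K+1)^24^d$ points;
3. a corner $\beta$ of $g$ with $\beta_i\notin a_i$ for more than $d$ coordinates $i$.

### 3.2 Expansion around Unknown Boxes

Since $h\in W_A\otimes W_B$, it suffices to find sparse bases of $W_A$ and $W_B$. We produce candidates, and boxes to expand them around, by a random walk on corners.

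> **WALK$(f,\beta)$**, where $\beta$ is a corner of $f$
>
> 1. Set $\gamma\leftarrow\beta$.
> 2. For each coordinate $i$ of $f$, in increasing order:
>    - find the least $u\ne\gamma_i$ such that replacing $\gamma_i$ by $u$ gives a corner;
>    - set $a_i\leftarrow\{\gamma_i,u\}$;
>    - redraw $\gamma_i$ uniformly from $a_i$.
> 3. Return $(a,\gamma)$.

The walk is well defined by (C2). Its output $\gamma$ is a corner, and $\beta_i\in a_i$ for all $i$. We write WALK$(f)$ when any starting corner will do.

> **TRIAL$(h)$**
>
> 1. Put each coordinate into $A$ or $B$ by a fair coin. Apply Lemma 1, and stop if it gives a witness.
> 2. For $l=1,\dots,r$:
>    - choose $0\ne f\in W_B$ with $f[\eta^1]=\dots=f[\eta^{l-1}]=0$;
>    - set $(a_B,\eta^l)\leftarrow$ WALK$(f)$ and $g_l\leftarrow h[\eta^l]$;
>    - set $(a_A,\gamma_A)\leftarrow$ WALK$(g_l)$, and apply Lemma 2 to $g_l$ and $a_A$;
>    - in case 1, store the representation of $g_l$;
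>    - in case 2, with witness $Y'$, stop and return $Y'\times\{y_1,\dots,y_r\}$;
>    - in case 3, with corner $\beta$, set $(a'_A,\gamma'_A)\leftarrow$ WALK$(g_l,\beta)$ and stop with a *split*.
> 3. Repeat step 2 with $A$ and $B$ exchanged, using the corresponding form of (1).
> 4. Return the expansion of $h$ in products of the two stored bases.

We call $\big((a_A,a_B),(\gamma_A,\eta^l)\big)$ and $\big((a'_A,a_B),(\gamma'_A,\eta^l)\big)$ *probes*. A probe consists of a box and a word on $N$. A split returns the two probes of its last iteration.

**Lemma 3.** A trial returns a representation of $h$ with at most $(kK)^2$ boxes, a witness against $h$, or a split. In a split, both words are corners of $h$. The two boxes agree on one side of the partition and have distance greater than $d$.

### 3.3 From Splits to Counterexamples

One split gives no information about $s$. But $k+1$ independent splits give $k+1$ distant probes, which is more than $k$ boxes can explain.

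> **CERTIFY$(h)$**
>
> 1. Run $k+1$ independent trials. Independently, draw a uniformly random $P\subseteq N$.
> 2. If some trial returns a representation or a witness, return it.
> 3. From each trial $j$, select a probe $(a^j,\gamma^j)$ whose box has distance at least $R$ from both boxes of every other trial. If this is impossible, return $Y=\emptyset$.
> 4. Let $\gamma^{jj'}$ equal $\gamma^j$ on $P$ and $\gamma^{j'}$ elsewhere. If $h[\gamma^{jj'}]=0$ for all $j\ne j'$, return the witness given by Lemma 1 for the partition $P,\,N\setminus P$.
> 5. Otherwise take $j\ne j'$ with $h[\gamma^{jj'}]\ne0$.
>    - The partitions of these two trials cut $N$ into four cells. Choose a cell in which $a^j$ and $a^{j'}$ differ at least $\ell$ times. Let $Z$ consist of the first $\ell$ such coordinates.
>    - Find $y\in X^{N\setminus Z}$ with $h[\gamma^{jj'}|_Z](y)\ne0$. Return the at most $2^\ell$ points whose values enter this expression.

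**Analysis.** There are two ways to fail, and each is unlikely.

**Lemma 4.** CERTIFY returns $\emptyset$ in step 3 with probability at most $1/4$.

**Lemma 5.** Fix a $k$-sparse $s$. The probability that CERTIFY reaches step 5 and $s[\gamma^{jj'}|_Z]\ne0$ is at most $1/4$.

These lemmas give Theorem 2. Every function has an automaton, and the size bounds do not depend on its width. So we also obtain a structural statement.

**Corollary 1.** If $h:X^N\to\mathbb F$ is not $(k+1)^c$-sparse, there is a distribution under which every $k$-sparse function differs from $h$ with probability at least $\frac12(k+1)^{-c}$.

### 3.4 Arbitrary Distributions and Other Fourier Bases

We say that an algorithm *PAC-learns* $s$ if, given value queries and samples from an arbitrary unknown distribution $\mu$, it returns with probability $1-\delta$ a function $h$ with $\mu(h\ne s)\le\varepsilon$.

**Corollary 2.** Every $k$-sparse $s:X^N\to\mathbb F$ is PAC-learnable by $(k+1)^c$ boxes, in expected polynomial time, from $O\big(\frac{nk}\varepsilon\log\frac{2nk}\delta\big)$ samples.

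**Corollary 3.** Every real linear combination of $k$ axis-parallel boxes in $\mathbb R^n$ is PAC-learnable by $(k+1)^c$ boxes, in expected time polynomial in $n,k,1/\varepsilon,1/\delta$.

**Corollary 4.** Let a real set function be a linear combination of $k$ boxes and $k$ Walsh–Hadamard basis vectors. It is PAC-learnable by such a combination, with size and time polynomial in $n,k,1/\varepsilon,1/\delta$. In particular, this holds for sparse mixtures of models 3, 4 and 5.

**Remark 1.** Value queries alone do not suffice, since the indicator of a single point is 1-sparse. Some slack in the number of boxes is also to be expected: over $\mathbb Q$, deciding whether a given affine set function is $n$-sparse is NP-hard.

## 4 Related Work

**Fourier-sparse learning.** Kang et al. (2024) and Erginbas et al. (2026) reduce the query complexity of SSFT for low-degree functions. They work in one known basis and assume non-cancellation. Schapire and Sellie (1996) learn sparse polynomials with arbitrary coefficients from value and equivalence queries. This solves Problem 1 for model 3 or model 4 alone. By Example 1, their bounds can be exponential in $n$ already for 3-sparse functions in our sense.

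**Other hypothesis classes.** Sums of terms and disjoint unions of boxes are learnable as automata (Beimel et al. 2000; Beimel and Kushilevitz 1998). Decision trees are learnable as depth-3 formulas (Bshouty 1995), as trees in quasi-polynomial time (Ehrenfeucht and Haussler 1989), and as Walsh–Hadamard expansions under the uniform distribution (Kushilevitz and Mansour 1993). Blum and Singh (1990) treat functions of a constant number of terms. Bhargava, Saraf, and Volkovich (2021) find optimal tensor decompositions in polynomial time for constant rank. To our knowledge, no earlier polynomial-time algorithm learns sums of unboundedly many conjunctions by such sums under arbitrary distributions.

**Techniques.** The link between restricted equivalence queries and small certificates is due to Hegedüs (1995) and Hellerstein et al. (1996). Theorem 2 is an efficient randomized certificate of this kind. Lemma 1 is standard Gaussian elimination. The matrix behind Lemma 2 adapts the fact that the rank of $f(x\wedge y)$ counts the monomials of $f$ (Buhrman and de Wolf 2001). WALK is related to the adaptive restrictions of Chattopadhyay, Dahiya, and Lovett (2025), which keep a function hard while simplifying each monomial.

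## 5 Conclusion

With counterexamples or samples, sparse set functions can be learnt by sparse hypotheses without choosing a basis and without excluding pathological coefficients. It remains open to bring the exponent close to 1, to tolerate noise, and to allow parity factors inside the conjunctions.

# Appendix

## A Corners and Automata

A function of no coordinates is a scalar, so empty sides of a partition need no special treatment.

**Proof of (C1)–(C3).** In one variable, the indicator of $I_{\{u,v\}}$ with $u<v$ has $\partial_u=1$, $\partial_v=-1$, and all other differences zero. This gives (C1).

The identities $f(x)=\sum_{u\le x}\partial_uf$ and $\sum_{u\in V}\partial_uf=0$ give the two parts of (C2).

For (C3) in one variable, both sides have the same $\partial_w$ for each $w\ne u$. The differences sum to zero, so they also have the same $\partial_u$, and hence are equal. Apply this in each coordinate. ∎

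**Computing with automata.** Fixing a coordinate or applying $\partial_u$ does not increase the width. Widths add under sums and multiply under pointwise products.

To test for zero, compute a basis of the span of the vectors $M_i(x_i)\cdots M_n(x_n)$ for $i=n,\dots,1$. A non-zero value or a corner is then found one coordinate at a time. In the same way, any partial word $\gamma$ with $f[\gamma]\ne0$ extends to a corner.

## B Expansion around a Known Box

**Proof of Lemma 1.** Maintain lists $\mathbf x,\mathbf y$ of equal length such that $H=h(\mathbf x,\mathbf y)$ is invertible, starting with empty lists. The residual
$$h(x,y)-h(x,\mathbf y)H^{-1}h(\mathbf x,y)$$
is an automaton of polynomial width. If it is non-zero at $(x,y)$, append $x$ and $y$. The enlarged matrix is invertible by the Schur complement formula. If the residual is zero, we have (1).

If the lists reach length $k+1$, their product is a witness. Indeed, each box has rank one across the partition, so a $k$-sparse function has rank at most $k$. ∎

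**Proof of Lemma 2.** A *pattern* is a partial word $E\in V^D$ such that $E_i\notin a_i$ for all $i\in D$ and $g[E]\ne0$. The empty word is a pattern, and every subword of a pattern is a pattern.

Enumerate patterns by adding one letter at a time, until all have been found or $K+1$ have been found. In the latter case, extend each one greedily to a maximal pattern. If a pattern with more than $d$ letters ever occurs, extend it to a corner and return case 3. Assume from now on that none occurs.

*Few patterns.* Suppose there are at most $K$ patterns. Write $a_i=\{u_i,v_i\}$. A corner $\gamma$ with $\gamma_i\ne u_i$ for all $i$ is determined by its subword on $\{i:\gamma_i\ne v_i\}$, and this subword is a pattern. So (C3) has at most $K$ non-zero terms, all of which we can compute. This is case 1.

*Many patterns.* A pattern with at most $d$ letters has at most $2^d$ subwords. So we have found a set $\mathcal M$ of maximal patterns with
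$$k\,18^d<|\mathcal M|\le K+1 .$$

Fix $p_i\in I_{a_i}$ for each $i$. Call a letter $w$ at coordinate $i$ *left* if $w\le p_i$, and *right* otherwise. For a word $E$ on $D$, let $L_Ef$ be the value of $f[E]$ at $(p_i)_{i\notin D}$, multiplied by $-1$ for each right letter of $E$. Define a matrix indexed by $\mathcal M$:
$$Q(f)_{E,E'}=\begin{cases}L_{E\cup E'}f&\text{if $E$ and $E'$ agree on their common coordinates,}\\0&\text{otherwise.}\end{cases}$$
It is linear in $f$ and depends on at most $(K+1)^24^d$ values of $f$. We claim that these points form a witness.

*The matrix $Q(g)$ is diagonal and invertible.* If $E\ne E'$ are compatible, their union properly extends a maximal pattern, so $g[E\cup E']=0$. For the diagonal, maximality of $E$ implies that every corner of $g[E]$ has all its letters in the edges $a_i$. By (C3), $g[E]$ is then a non-zero multiple of $\phi_a$ on the remaining coordinates. Hence $L_Eg\ne0$.

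*Restricting to one side.* Choose a side, left or right, for each coordinate by a fair coin. A given pattern has all its letters on the chosen sides with probability at least $2^{-d}$. So for some choice, the set $\mathcal M'\subseteq\mathcal M$ of such patterns has more than $k\,9^d$ elements. This choice is needed only in the analysis.

*Each box has small rank on $\mathcal M'$.* Fix a box $b$, and let $J=\{i:p_i\notin I_{b_i}\}$. The entry $Q(\phi_b)_{E,E'}$ is a product of one factor per coordinate, where a conflict between $E$ and $E'$ contributes the factor $0$.

- Let $i\notin J$. Then $b_i$ has exactly one endpoint $w_i$ on the chosen side. By our sign convention, the factor is $\lambda_i(E)\lambda_i(E')$, where $\lambda_i(E)=1$ if $E_i$ is unset or equals $w_i$, and $\lambda_i(E)=0$ otherwise. This formula also covers conflicts.
- Let $i\in J$. The factor depends only on $E_i$ and $E'_i$. It vanishes if both are unset, or if $E_i$ is a letter outside $b_i$.

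If $|J|>2d$, every entry is therefore zero. Otherwise, a non-zero row is determined by the restriction of $E$ to $J$. There are at most $3^{|J|}\le9^d$ possibilities for this restriction, so the rank is at most $9^d$.

Thus for every $k$-sparse $f$, the submatrix of $Q(f)$ on $\mathcal M'$ has rank at most $k\,9^d<|\mathcal M'|$. It follows that $Q(f)\ne Q(g)$. This is case 2. ∎

## C Analysis of CERTIFY

**Proof of Lemma 3.** In iteration $l\le r$ we impose $l-1$ linear conditions on the $r$-dimensional space $W_B$, so $f$ exists. The walk ensures $f[\eta^l]\ne0$. Hence the functionals $f\mapsto f[\eta^1],\dots,f[\eta^l]$ are linearly independent on $W_B$. By (1),
$$g_l=\sum_tf_t[\eta^l]\,h(\cdot,y_t).$$
So $g_1,\dots,g_l$ are linearly independent elements of $W_A$. In particular, $g_l\ne0$.

In case 2, suppose a $k$-sparse $s$ agrees with $h$ on $Y'\times\{y_1,\dots,y_r\}$. The function $\sum_tf_t[\eta^l]s(\cdot,y_t)$ is a combination of the $A$-parts of the boxes of $s$, so it is $k$-sparse. It agrees with $g_l$ on $Y'$, a contradiction. The returned set is therefore a witness.

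In case 3, $\gamma_A$ and $\gamma'_A$ are corners of $h[\eta^l]$, so both probe words are corners of $h$. For more than $d$ coordinates, $\beta_i$ lies in the edge of $a'_A$ but not in the edge of $a_A$. The boxes differ there, and they agree on $B$.

If only case 1 occurs, we have $K$-sparse bases of $W_A$ and $W_B$. Inverting the two changes of basis writes $h$ as a combination of at most $k^2$ products of basis elements. This gives at most $(kK)^2$ boxes. ∎

**Proof of Lemma 4.** Suppose all trials split, and no probe can be selected from trial $j$. Let $a,a'$ be its boxes. Then other trials contain boxes $b,b'$ at distance less than $R$ from $a$ and $a'$, respectively.

By Lemma 3, $b$ and $b'$ differ in more than $d-2R=8R$ coordinates. Fewer than $2R$ of these lie on the side of the $j$-th partition where $a$ and $a'$ agree.

Condition on all trials other than $j$. This leaves at most $4k^2$ pairs $(b,b')$, and the $j$-th partition is still uniform. For a pair at distance more than $8R$, fix $8R$ coordinates where the boxes differ. By Hoeffding's inequality, one of the two sides receives fewer than $2R$ of them with probability at most $2e^{-R}$. Summing over pairs and over $j$ gives at most $8k^2(k+1)e^{-R}\le1/4$. ∎

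**Proof of Lemma 5.** Fix a representation of $s$ with at most $k$ boxes, and condition on all the partitions. A trial has at most $4k$ *slots* in which it may produce a probe. A slot is specified by step 2 or 3, the index $l$, and the choice of first or second probe.

Fix a box $b$ of $s$, an ordered pair of distinct trials, a slot in each, and one of the four cells $C$ of their partitions. Consider the following event:

> Both probes are produced, and their boxes differ in at least $\ell$ coordinates of $C$. At each of the first $\ell$ such coordinates $i$, the word that follows the first probe on $P$ and the second elsewhere has its letter in $b_i$.

We show that this event has probability at most $(3/4)^\ell$.

The cell $C$ lies within one side of each partition. So in each slot, a single walk visits the coordinates of $C$, in increasing order. Reveal the randomness along $C$ as follows. For the next $i\in C$, advance each trial until this walk has fixed its edge at $i$ but has not yet redrawn its letter. If a trial ends before that moment, the event does not occur. The trials and $P$ are independent, so the two redraws at $i$ and the bit $[i\in P]$ are still independent and uniform.

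If the two edges at $i$ differ, at least one of them differs from $b_i$ and has an endpoint outside $b_i$. The bit $[i\in P]$ selects that probe with probability $1/2$, and its redraw selects that endpoint with probability $1/2$. So at each such coordinate, conditional on the past, the letter lies in $b_i$ with probability at most $3/4$. This proves the bound.

By a union bound, one of these events occurs with probability at most
$$k\cdot k(k+1)\cdot(4k)^2\cdot4\cdot(3/4)^\ell\le64(k+1)^5e^{-\ell/4}\le\tfrac14 .$$
The union covers every choice that CERTIFY can make in steps 3 and 5. If none of the events occurs, then each box $b$ of $s$ has some $i\in Z$ with $\gamma^{jj'}_i\notin b_i$. By (C1), $s[\gamma^{jj'}|_Z]=0$. ∎

**Proof of Theorem 2.** First we check that steps 4 and 5 are well defined. The matrix $(h[\gamma^{jj'}])_{j,j'}$ is obtained from the matrix of $h$ across $P$ by taking linear combinations of rows and of columns. Its diagonal is non-zero by Lemma 3. If its other entries vanish, then $h$ has rank at least $k+1$ across $P$, and Lemma 1 gives a witness. In step 5, the cell exists because $R=4\ell$. The point $y$ exists because $h[\gamma^{jj'}]\ne0$ implies $h[\gamma^{jj'}|_Z]\ne0$.

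All steps take polynomial time. A returned representation has at most $(kK)^2$ boxes, and a returned set has at most $k(K+1)^24^d$ points. Both bounds are at most $(k+1)^c$ for an absolute constant $c$.

Suppose $s$ agrees with $h$ on a returned set. That set is not a witness, so it comes from step 3 or step 5. In the latter case,
$$s[\gamma^{jj'}|_Z](y)=h[\gamma^{jj'}|_Z](y)\ne0 .$$
Lemmas 4 and 5 bound the total probability by $1/2$. ∎

**Proof of Theorem 1.** Run the automaton learner. Whenever it proposes a hypothesis, let $h$ be its restriction to strings of length $n$, and call CERTIFY$(h)$ with fresh randomness.

- If the result is a representation, submit it as an equivalence query. Stop if it is accepted. Otherwise pass the counterexample to the automaton learner.
- If the result is a set $Y$, query $s$ on $Y$. Pass on any point where $s\ne h$. If there is none, call CERTIFY again.

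Every point passed on is a valid counterexample, so there are $O(nk)$ of them. By Theorem 2, each call ends the algorithm or produces a counterexample with conditional probability at least $1/2$. The expected number of calls is therefore $O(nk)$. The algorithm stops only when a hypothesis is accepted. ∎

**Proof of Corollary 1.** For such an $h$, CERTIFY always returns a set $Y$. Draw a uniform point of $Y$, or a fixed point if $Y$ is empty, and apply Theorem 2. ∎

## D Arbitrary Distributions and Other Fourier Bases

**Proof of Corollary 2.** We use the standard simulation of Angluin (1988). Let $q=O(nk)$ bound the number of equivalence queries. Answer each one by comparing the hypothesis with $s$ on $\lceil\varepsilon^{-1}\ln(q/\delta)\rceil$ fresh samples, and stop if there is no disagreement. A hypothesis of error greater than $\varepsilon$ passes with probability at most $\delta/q$. ∎

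**Proof of Corollary 3.** Draw $T$ samples. Their coordinates span a grid, which we pad to $T$ values per coordinate. On this grid $s$ is $k$-sparse, with $m=T$. Run Theorem 1 with sample points as counterexamples, and stop when the hypothesis agrees with all samples. Read its boxes as boxes in $\mathbb R^n$.

The difference between this hypothesis and $s$ is a combination of at most $M=k+(k+1)^c$ boxes, and $M$ does not depend on $T$. On any $t$ points, $M$ boxes have at most $(t+1)^{2nM}$ joint traces. Given the traces, the values at the points are $t$ linear forms in $M$ coefficients. The set of forms that vanish is determined by at most $M$ forms spanning it, so there are at most $(t+1)^M$ such sets.

Hence the possible error regions have VC dimension $O(nM\log(nM))$. By Blumer et al. (1989), a class of VC dimension $v$ needs only $O(\varepsilon^{-1}(v\log(2/\varepsilon)+\log(2/\delta)))$ samples to hit every member of measure greater than $\varepsilon$, with probability $1-\delta$. So a polynomial $T$ suffices. ∎

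**Proof of Corollary 4.** Write $s=s_0+\sum_{j\le k}c_j\chi_{B_j}$, where $s_0$ is $k$-sparse, the $B_j$ are distinct, and $\chi_B(x)=(-1)^{\sum_{i\in B}x_i}$. We remove the parities of high order by random filtering.

Let $t=\lceil\log_2(2k(k+n+2)/\delta)\rceil$, let $\rho=1/(640t)$, and let $T_yf(x)=f(x\oplus y)$. Draw $y_1,\dots,y_t$ with independent Bernoulli$(\rho)$ entries. Draw uniform points $z_1,\dots,z_{3t}$ and uniform signs $\sigma_1,\dots,\sigma_{3t}$. Put
$$G=\prod_{l=1}^t\frac{1-T_{y_l}}2\ \prod_{l=1}^{3t}\frac{1+\sigma_lT_{z_l}}2 .$$
One value of $Gs$ costs $2^{4t}$ queries. Each parity is either preserved or annihilated by $G$. Moreover:

- A parity with $|B|\ge640t$ is preserved with probability at least $0.43^t\,8^{-t}$, since $(1-e^{-2})/2>0.43$.
- Two given distinct parities are both preserved with probability at most $64^{-t}$.
- For a box $\phi$ and an independent uniform $x$, we have $G\phi(x)\ne0$ with probability at most $64^{-t}$. To see this, let $\phi$ constrain $w$ coordinates. If $w\le10t$, every $y_l$ must touch one of them, which has probability at most $(10t\rho)^t$. If $w>10t$, a union bound over the shifts gives $2^{4t-w}$.

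Evaluate $Gs$ at a uniform $x$ and its $n$ neighbours. Except with probability $k(k+n+1)64^{-t}$, these values are all zero or are the values of a single term $c_j\chi_{B_j}$. In the latter case they determine $B_j$ and $c_j$.

Repeat this $32^t$ times independently. An exceptional round occurs with probability at most $k(k+n+1)2^{-t}$. Some parity of order at least $640t$ is never preserved with probability at most $k\exp(-1.72^t)\le k2^{-t}$. So with probability $1-\delta/2$, we record only true terms, including all those of order at least $640t$.

Subtract the recorded terms. Each remaining parity is a combination of at most $2^{640t}$ boxes, which is polynomial in $n,k,1/\delta$. Apply Corollary 2 to the remainder with confidence $\delta/4$. Abort if it exceeds $4/\delta$ times its expected running time bound, which adds at most $\delta/4$ to the failure probability. ∎

**Proof of Remark 1.** Let $s=w_0+\sum_iw_ix_i$ with $w_1,\dots,w_n\ne0$. If $s(z)=0$ for some $z\in\{0,1\}^N$, then $s=\sum_iw_i(x_i-z_i)$ is $n$-sparse.

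If $s$ has no zero, it needs at least $n+1$ boxes, by induction on $n$. This is clear for $n=0$. For $n\ge1$, some box constrains $x_n$. Fix $x_n$ so that this box vanishes. What remains is an affine function of $n-1$ variables with no zero, represented with at least one box fewer.

Thus $s$ is $n$-sparse exactly when $-w_0$ is a subset sum of $w_1,\dots,w_n$. ∎
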